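# On Source Distributions That Freeze the Natural Gradient Algorithm for Blind Source Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The nonexistence of a universal nonlinearity for blind source separation was argued by Mathis and Douglas for power series, by means of a local stability condition. This paper proves a global result for every measurable nonlinearity with finite mean square on Gaussian inputs. Given any initialization with a density, we construct symmetric, log-concave, non-Gaussian sources on which the averaged natural gradient algorithm does essentially nothing but decorrelate. With probability as close to one as desired, its normalized trajectory stays as close as desired to the trajectory for Gaussian sources. This holds until the output power exceeds an arbitrary preset limit. It holds for all time under a condition met by all score functions and all customary nonlinearities. We also show that, for prewhitened data and normalized gains, no adaptation helps among odd monotone nonlinearities that saturate at a fixed level. This class contains the threshold nonlinearity with bounded threshold, which fails although every admissible threshold satisfies the local stability condition.**

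***Index Terms*—Blind signal separation, global convergence, natural gradient, threshold nonlinearity, universal nonlinearities.**

## I. Introduction

BLIND source separation recovers $n\ge2$ independent, zero-mean, unit-variance signals $\boldsymbol s_t$ from the measurements $\boldsymbol x_t=\boldsymbol A\boldsymbol s_t$, where the square matrix $\boldsymbol A$ is invertible and unknown. The outputs are $\boldsymbol u_t=\boldsymbol W_t\boldsymbol x_t=\boldsymbol P_t\boldsymbol s_t$, and the aim is to make $\boldsymbol P_t=\boldsymbol W_t\boldsymbol A$ a scaled permutation matrix. For non-Gaussian sources, this problem is identifiable [2]. The natural gradient algorithm [3], [4] is

$$\boldsymbol W_{t+1}=\boldsymbol W_t+\mu_t\left(\boldsymbol I-\boldsymbol g(\boldsymbol u_t)\boldsymbol u_t^T\right)\boldsymbol W_t\tag{1}$$

where a scalar nonlinearity $g$ acts on each output. Its behavior for small step sizes is described by the averaged equation

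$$\dot{\boldsymbol P}=\left(\boldsymbol I-E\{\boldsymbol g(\boldsymbol u)\boldsymbol u^T\}\right)\boldsymbol P,\qquad \boldsymbol u=\boldsymbol P\boldsymbol s.\tag{2}$$

Nonlinearities are usually judged by the local stability condition

$$E\{g'(U)\}E\{U^2\}-E\{Ug(U)\}>0\tag{3}$$

for a separated output $U$; see [4], [5], and the recent treatment in [6, Sec. 7.4]. Mathis and Douglas [1] argued that no odd power series meets (3) for all sub- and super-Gaussian sources, and concluded that no fixed nonlinearity is universal. They also showed that a threshold nonlinearity meets (3) for any smooth, symmetric, non-Gaussian density once its threshold is suitably chosen.

Condition (3) concerns one equilibrium at one output scale. The algorithm selects its own scales, of which there may be several, and it starts far from separation. Two questions therefore remain.

- *Fixed nonlinearities:* Can some $g$, however irregular, guarantee a positive probability of separation, or at least some progress beyond decorrelation, for all non-Gaussian sources?
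- *Adaptive nonlinearities:* Does an adjustable threshold give such a guarantee?

Earlier work beyond [1] deals with particular nonlinearities or contrasts. Douglas [7] gave a distribution that is unstable for both $u^3$ and $\tanh u$. Cheung and Xu [8] analyzed global convergence for two channels and the cubic nonlinearity. Spurious solutions have been found for the entropy contrast [9], for maximum likelihood [10], and for FastICA [11]. A source designed to cancel a fixed FastICA contrast appears in [12]. We know of no earlier result that controls most trajectories for an arbitrary nonlinearity.

There are two main results. Theorem 1 answers the first question negatively for every $g$ with finite mean square on Gaussian inputs, provided that $g$ confines the output power or that a power limit is imposed. For suitable sources, most normalized trajectories of (2) remain close to those for Gaussian sources, for which separation is impossible. On a finite time interval, this would follow from continuity; the content of the theorem is that the error does not accumulate. Theorem 2 answers the second question negatively for bounded thresholds, prewhitened data, and normalized gains, whatever the adaptation law. In both theorems the sources are close to Gaussian, and they depend on the nonlinearity or class, the initial distribution, and the accuracy.

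The idea that small oscillations of an energy can pin a gradient flow comes from the theory of wiggly energies [13], [14]. Here the oscillations cannot be chosen freely. They must be produced by one scalar density, through Hermite coefficients of $g$ that may be very sparse and that change with the output scale.

## II. Behavior Near the Gaussian Distribution

### A. Nonlinearities and Source Densities

Let $N$ be a standard Gaussian variable, $\gamma$ its density, and $\mathrm{He}_k$ the monic Hermite polynomials orthogonal for $\gamma$. Matrix norms are Frobenius norms, and $\mathrm O(n)$ is the orthogonal group. A *nonlinearity* is any measurable $g:\mathbb R\to\mathbb R$ with

$$E\{g(\sigma N)^2\}<\infty\quad\text{for all }\sigma>0.\tag{4}$$

Define

$$h(\sigma)=\sigma E\{Ng(\sigma N)\},\qquad b_k(\sigma)=\sigma E\{g(\sigma N)\mathrm{He}_k(N)\},\quad k\text{ odd}.\tag{5}$$

By (4), each function $E\{g(\sigma N)N^l\}$ is real analytic in $\sigma>0$. For $\sigma\le1$, we have $E\{g(\sigma N)^2\}\le E\{g(N)^2\}/\sigma$, so $h(\sigma)=O(\sqrt\sigma)$. The solutions of $h(c)=1$, which we call *roots*, are therefore finite in number in every interval $(0,\bar\sigma]$.

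We call $g$ *confining* if $h(\sigma)>1$ for arbitrarily large values of $\sigma$. It suffices that $\liminf_{|u|\to\infty}ug(u)>1$. This covers the sign, tanh, and threshold functions with positive gain, and odd polynomials with positive leading coefficient. The score function $-p_0'/p_0$ of any positive $C^1$ density is also confining when it satisfies (4). Indeed, the Kullback–Leibler divergence $D(\mathcal N(0,\sigma^2)\,\|\,p_0)$ tends to infinity with $\sigma$, and its derivative is $(h(\sigma)-1)/\sigma$.

We call $g$ *polynomial* if its odd part equals a polynomial almost everywhere. Otherwise, completeness of the Hermite system shows that each sequence $b(\sigma)$ has infinitely many nonzero terms.

Fix an integer $k_0\ge3$. A *coefficient sequence* $\xi$ is a real sequence supported on finitely many odd $k\ge k_0$. Source $a$ will have the Gram–Charlier density

$$p_a(x)=\gamma(x)\left(1+\epsilon_a\psi(x)\right),\qquad \psi=\sum_k\frac{\xi_k}{k+1}\mathrm{He}_{k+1},\tag{6}$$

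where the highest nonzero $\xi_k$ is positive. For $n\ge3$, all $\epsilon_a$ equal $\epsilon$, so the sources are identically distributed. For $n=2$, we take $\epsilon_1=\epsilon$ and $\epsilon_2=\epsilon^2$. Matrix columns with $\epsilon_a=\epsilon$, and their entries, are called *active*.

For small $\epsilon>0$, each $p_a$ is a positive, symmetric, non-Gaussian density whose moments up to order $k_0$ are Gaussian. It is log-concave because $\epsilon_a\psi''/(1+\epsilon_a\psi)\le1/2$. This inequality holds for large $|x|$ since $\psi>0$ and $\psi''/\psi\to0$, and elsewhere since $\epsilon$ is small.

For a sequence $b=(b_k)$, put

$$f_b(r)=\sum_k\xi_kb_kr^k.\tag{7}$$

If $U=\sigma s_a$ and $g'$ is understood as a distribution, the left side of (3) equals

$$-\sigma\int g(\sigma x)\left(p_a'(x)+xp_a(x)\right)dx=-\epsilon_af_{b(\sigma)}(1).\tag{8}$$

This can always be made nonpositive by the choice of $\xi$. Thus no nonlinearity satisfies (3) for all non-Gaussian sources at a prescribed scale. The global problem requires control of $f_b$ on all of $(0,1)$ and at all roots at once.

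### B. Output Scales and Correlations

Write row $i$ of $\boldsymbol P$ as $\sigma_i\boldsymbol r_i$, where $\sigma_i>0$ and $\|\boldsymbol r_i\|=1$. Let $\boldsymbol R$ have rows $\boldsymbol r_i$, and put $\boldsymbol Z=\boldsymbol R\boldsymbol R^T-\boldsymbol I$. Separation means that $\boldsymbol R$ is a signed permutation matrix. Set $M_{ii}=0$ and $M_{ij}=(\sigma_j/\sigma_i)E\{g(u_i)u_j\}$ for $i\ne j$. Then (2) reads

$$\dot\sigma_i=\sigma_i\Big(1-E\{g(u_i)u_i\}-\sum_jM_{ij}Z_{ij}\Big),\qquad \dot{\boldsymbol r}_i=-\sum_jM_{ij}(\boldsymbol r_j-Z_{ij}\boldsymbol r_i).\tag{9}$$

Expanding the product of the densities (6) gives, for $i\neq j$,

$$M_{ij}=\frac{\sigma_j^2}{\sigma_i^2}\left(h(\sigma_i)Z_{ij}+\epsilon\tilde\alpha_{ij}(\sigma_i,\boldsymbol R)\right)+O(\epsilon^2),\tag{10}$$

$$\tilde\alpha_{ij}(\sigma,\boldsymbol R)=\sigma\sum_{a\text{ active}}E\{g(\sigma\boldsymbol r_i\cdot\boldsymbol N)\,(\boldsymbol r_j\cdot\boldsymbol N)\,\psi(N_a)\},\tag{11}$$

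where $\boldsymbol N$ is a standard Gaussian vector. Conditioning on $\boldsymbol r_i\cdot\boldsymbol N$ expresses every coefficient of the expansion as a finite sum of polynomials in $\boldsymbol R$ times functions $\sigma_iE\{g(\sigma_iN)N^l\}$, apart from the factor $\sigma_j^2/\sigma_i^2$. The same conditioning applies to the diagonal terms. Hence the right side of (2) is smooth on the invertible matrices, even if $g$ is not.

An *$\epsilon$-path* is a locally absolutely continuous curve of invertible matrices that satisfies (2), for the sources (6), up to an error of norm at most $\epsilon^2$. On a region $0<\underline\sigma\le\sigma_i\le\bar\sigma$, $\|\boldsymbol Z\|\le1/2$, every $\epsilon$-path obeys

$$\dot\sigma_i=\sigma_i(1-h(\sigma_i))+O(\|\boldsymbol Z\|+\epsilon),\tag{12}$$

$$\dot{\boldsymbol R}=-\boldsymbol M\boldsymbol R+O(\|\boldsymbol Z\|^2+\epsilon^2),\qquad \dot{\boldsymbol Z}=-\boldsymbol M-\boldsymbol M^T+O(\|\boldsymbol Z\|^2+\epsilon^2).\tag{13}$$

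The constants may depend on $g$, $n$, $\xi$, and the region, but not on $\epsilon$ or $t$. Differential relations hold almost everywhere. A superscript $0$ marks the solution of (2) for Gaussian sources.

*Lemma 1:* Suppose that all scales of a Gaussian trajectory remain at most $\bar\sigma$. Then it exists for all $t\geq 0$, each $\sigma_i^0(t)$ tends to a root, and $\boldsymbol R^0(t)$ tends to some $\boldsymbol Q_\infty\in\mathrm O(n)$. The initial matrices for which $\boldsymbol Q_\infty$ lies in a given Haar null set form a Lebesgue null set. If $h(\bar\sigma)>1$, scales that start below $\bar\sigma$ remain below it.

*Proof:* For Gaussian sources, $E\{\boldsymbol g(\boldsymbol u)\boldsymbol u^T\}=\boldsymbol D\boldsymbol P\boldsymbol P^T$ with $\boldsymbol D=\operatorname{diag}(h(\sigma_i)/\sigma_i^2)$. The function

$$L=-\log|\det\boldsymbol P|+\sum_i\int_0^{\sigma_i}\frac{h(s)}s\,ds$$

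satisfies $\dot L=-\|\boldsymbol I-\boldsymbol D\boldsymbol P\boldsymbol P^T\|^2$. The integrals are bounded, so $|\det\boldsymbol P|$ stays away from zero. By LaSalle's principle, all limit points satisfy $\boldsymbol D\boldsymbol P\boldsymbol P^T=\boldsymbol I$, that is, $\boldsymbol Z=0$ and $h(\sigma_i)=1$. The roots are isolated, so the scales converge. Equations (10) and (13) now show that $\boldsymbol Z$ and $\dot{\boldsymbol R}$ decay exponentially.

The Gaussian flow commutes with right multiplication by $\boldsymbol O\in\mathrm O(n)$, so $\boldsymbol Q_\infty(\boldsymbol P\boldsymbol O)=\boldsymbol Q_\infty(\boldsymbol P)\boldsymbol O$. Lebesgue measure is invariant under this multiplication. Averaging over $\boldsymbol O$ proves the claim about null sets. Finally, if $h(\bar\sigma)>1$, then (9) gives $\dot\sigma_i\le\bar\sigma(1-h(\bar\sigma))<0$ at $\sigma_i=\bar\sigma$. □

### C. The Slow Rotation

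Let $\boldsymbol c\in(0,\infty)^n$ and $m_{ij}=c_j^2/c_i^2$. Given sequences $b^1,\ldots,b^n$, define a vector field $\boldsymbol V(\boldsymbol Q)=-\boldsymbol\Omega\boldsymbol Q$ on $\mathrm O(n)$ by

$$\Omega_{ij}=\frac{\alpha_{ij}-\alpha_{ji}}{m_{ij}+m_{ji}},\qquad \alpha_{ij}=\sum_{a\text{ active}}f_{b^i}(Q_{ia})Q_{ja}.\tag{14}$$

Give $\mathrm O(n)$ the metric $\langle\boldsymbol\Omega\boldsymbol Q,\boldsymbol\Omega'\boldsymbol Q\rangle=\sum_{i<j}(m_{ij}+m_{ji})\Omega_{ij}\Omega'_{ij}$, where $\boldsymbol\Omega$ and $\boldsymbol\Omega'$ are skew. The form $\sum f_{b^i}(Q_{ia})\,dQ_{ia}$ takes the value $\sum_{i<j}(\alpha_{ij}-\alpha_{ji})\Omega'_{ij}$ on $\boldsymbol\Omega'\boldsymbol Q$. Since $f_b$ is odd, wherever the active entries are nonzero we have

$$\boldsymbol V=-\sum_i\sum_{a\text{ active}}f_{b^i}(|Q_{ia}|)\,\nabla|Q_{ia}|.\tag{15}$$

*Lemma 2:* Let $c_1,\ldots,c_n$ be roots and $b^i=b(c_i)$. Suppose that, on some time interval, an $\epsilon$-path has $\|\boldsymbol Z\|=O(\epsilon)$ and $|\sigma_i-c_i|\le\eta$, where $\epsilon$ and $\eta$ are small. Then there is a path $\boldsymbol Q(t)\in\mathrm O(n)$ with

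$$\boldsymbol Q=\boldsymbol R+O(\epsilon),\qquad \dot{\boldsymbol Q}=\epsilon\boldsymbol V(\boldsymbol Q)+O(\eta\epsilon+\epsilon^2).\tag{16}$$

The constants do not depend on $\eta$ or on the interval.

*Proof:* Put $B_{ij}=m_{ij}Z_{ij}/(m_{ij}+m_{ji})$ and $\boldsymbol Y=(\boldsymbol I-\boldsymbol B)\boldsymbol R$. Since $\boldsymbol B+\boldsymbol B^T=\boldsymbol Z$, we have $\boldsymbol Y\boldsymbol Y^T=\boldsymbol I+O(\epsilon^2)$. Let $\boldsymbol Q=(\boldsymbol Y\boldsymbol Y^T)^{-1/2}\boldsymbol Y$.

The rows $\boldsymbol q_i$ of $\boldsymbol Q$ are orthonormal. In (11), evaluated at $(c_i,\boldsymbol Q)$, Gaussian integration by parts along $\boldsymbol q_j$ therefore replaces $(\boldsymbol q_j\cdot\boldsymbol N)\psi(N_a)$ by $Q_{ja}\psi'(N_a)$. Moreover, $\psi'=\sum\xi_k\mathrm{He}_k$ and

$$E\{\mathrm{He}_k(N_a)\mid\boldsymbol q_i\cdot\boldsymbol N\}=Q_{ia}^k\,\mathrm{He}_k(\boldsymbol q_i\cdot\boldsymbol N).$$

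Hence $\tilde\alpha_{ij}(c_i,\boldsymbol Q)=\alpha_{ij}$, and (10) becomes $M_{ij}=m_{ij}(Z_{ij}+\epsilon\alpha_{ij})+O(\eta\epsilon+\epsilon^2)$ for $i\neq j$.

By (13), $\dot{\boldsymbol Y}=-(\dot{\boldsymbol B}+\boldsymbol M)\boldsymbol R+O(\epsilon^2)$. As $m_{ij}m_{ji}=1$, the terms in $Z_{ij}$ cancel in

$$(\dot{\boldsymbol B}+\boldsymbol M)_{ij}=\frac{m_{ji}M_{ij}-m_{ij}M_{ji}}{m_{ij}+m_{ji}}+O(\epsilon^2)=\epsilon\Omega_{ij}+O(\eta\epsilon+\epsilon^2).$$

The map $\boldsymbol Y\mapsto\boldsymbol Q$ is smooth and is the identity on $\mathrm O(n)$. This gives (16). □

## III. Proof of the Nonexistence of a Globally Universal Nonlinearity

### A. Problem Statement

Let $\nu$ be the distribution of $\boldsymbol P(0)$. We assume only that it has a density. It may, for example, be concentrated in a small neighborhood of a separating matrix.

**Theorem 1:** Let $n\ge2$, let $g$ satisfy (4), and let $\nu$, $k_0$, $\delta\in(0,1)$, and $0<\bar\sigma<\infty$ be given. There are a coefficient sequence $\xi$ and a set $\mathcal E$ with $\nu(\mathcal E)>1-\delta$ such that the following holds for all sufficiently small $\epsilon>0$. For the non-Gaussian sources (6) and every $\boldsymbol P(0)\in\mathcal E$, the solution of (2) and the Gaussian solution with the same initial value satisfy

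$$\|\boldsymbol R(t)-\boldsymbol R^0(t)\|\le\delta\tag{17}$$

until some $\sigma_i(t)$ first exceeds $\bar\sigma$. If $g$ is confining, the limit $\bar\sigma$ can be omitted, and (17) holds for all $t\ge0$. The same sources can be made to serve any finite list of nonlinearities.

### B. Prerequisites on Oscillating Polynomials

We shall make $f_b(r)$ oscillate ever faster and more strongly as $r$ increases. The strongest term of (15) then pins one entry of $\boldsymbol Q$, the next term pins another, and so on. Since different outputs may have different sequences $b$, we need a common measure of strength.

A *type* is a nonempty set $\mathcal B$ of sequences with $\sup_{b\in\mathcal B}|b_k|<\infty$ for every $k$. In this section, each type will consist of one sequence. A finite family of types is *graded* if each type has a *height function*

$$H_{\mathcal B}(r)=\ell_{\mathcal B}+\lambda_{\mathcal B}r,\qquad 0\le r\le1,$$

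with $\ell_{\mathcal B}\in\{2,4,\ldots\}$ and $0<\lambda_{\mathcal B}\le1$, such that the following step property holds.

**(S)** For every type $\mathcal B$, $r\in(0,1]$, $s<H_{\mathcal B}(r)$, and $\eta>0$, some coefficient sequence gives $f_b(r)\ge1$ for all $b\in\mathcal B$, and $|f_{b'}(r')|\le\eta$ whenever $b'$ belongs to a type $\mathcal B'$ with $H_{\mathcal B'}(r')\le s$.

*Lemma 3:* Finitely many sequences, each with infinitely many nonzero terms, form a graded family of one-element types.

*Proof:* Let $b_k^*=\max_b|b_k|$. Choose infinitely many $k$ with $b_k^*>0$ along which $(|b_k|/b_k^*)^{1/k}$ converges for every $b$. At least one limit equals one. The sequences with positive limit form the first class, and these limits are their slopes $\lambda_b$. Remove this class and repeat with the remaining sequences, using a new maximum and a new subsequence. Give the classes positive even offsets $\ell$ that decrease in the order of removal.

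To verify (S), take the single coefficient $\xi_k=1/(b_kr^k)$, with $k$ large in the subsequence of the class of $b$. Then $f_b(r)=1$ and

$$|f_{b'}(r')|^{1/k}=|b'_k/b_k|^{1/k}\,r'/r.$$

Earlier classes have no heights below $H_b(r)$. For a later class, the expression tends to zero. For the same class, it tends to $\lambda_{b'}r'/(\lambda_br)\le(s-\ell_b)/(\lambda_br)<1$. The convergence is uniform in $r'$, which proves (S). □

*Lemma 4:* Let a graded family, $w>0$, and $\Gamma>1$ be given. For $q\geq1$, define the bands

$$I_{\mathcal B,q}=\{r\in[0,1]:(q-1)w\le H_{\mathcal B}(r)\le qw\}.$$

There are a coefficient sequence $\xi$ with positive highest term and numbers $1=\Lambda_0\le\Lambda_1\le\cdots$ such that:

1. $|f_b|\le\Lambda_q$ on $I_{\mathcal B,q}$ for all $b\in\mathcal B$.
2. Every subinterval of $I_{\mathcal B,q}$ of length $1/(\Gamma\Lambda_{q-1})$ contains, for each sign, an interval of length $1/\Lambda_q$ on which $\pm f_b\ge\Gamma\Lambda_{q-1}$ for all $b\in\mathcal B$.

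We may also require $f_b(1)<0$ for all $b$ of one chosen type.

The proof is given in Appendix A.

Call $\boldsymbol Q\in\mathrm O(n)$ *regular* if it meets three conditions:

- Its active entries are nonzero.
- For every assignment of types $\mathcal B_i$ to the rows, the heights $H_{\mathcal B_i}(|Q_{ia}|)$ of the active entries are distinct.
- For every subset of the active entries, the differentials $dQ_{ia}$ have the largest rank that they attain on the component of $\mathrm O(n)$ containing $\boldsymbol Q$.

The regular matrices form an open set of full Haar measure, because each condition excludes only proper analytic subsets of each component. For the second condition, note that different offsets give different heights. For equal offsets, $\lambda^2Q_{ia}^2=\lambda'^2Q_{i'a'}^2$ is not an identity: each component contains a signed permutation matrix with $|Q_{ia}|=1$ and $Q_{i'a'}=0$. This is why only one column is active when $n=2$.

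*Lemma 5:* Let a graded family, finitely many vectors $\boldsymbol c$, a compact set $K$ of regular matrices, and $\rho>0$ be given. There are $w$, $\Gamma$, and $\kappa>0$ such that the sequence $\xi$ of Lemma 4 has the following property. Fix one of the vectors $\boldsymbol c$ and any types $\mathcal B_1,\ldots,\mathcal B_n$. Let $\boldsymbol V_t$ be the field (14) formed from arbitrary time-dependent sequences $b^i(t)\in\mathcal B_i$. Then every locally absolutely continuous path in $\mathrm O(n)$ with

$$\boldsymbol Q(0)\in K,\qquad\|\dot{\boldsymbol Q}-\boldsymbol V_t(\boldsymbol Q)\|\le\kappa$$

satisfies $\|\boldsymbol Q(t)-\boldsymbol Q(0)\|\le\rho$ on its whole interval of definition.

The proof is given in Appendix B.

### C. Trajectory Analysis

*Proof of Theorem 1:* For symmetric sources, the even part of $g$ does not contribute to (2). If $g$ is polynomial, take a single coefficient $\xi_k=1$ with $k$ above the degree of its odd part. Equation (2) then involves only moments that agree with the Gaussian ones, so the two trajectories coincide. In the confining case, they exist for all time by Lemma 1.

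Assume from now on that $g$ is not polynomial. We prove (17) for every $\epsilon$-path.

*Step 1) [Choice of the sources]:* In the confining case, choose $\bar\sigma$ with $h(\bar\sigma)>1$ and $\nu\{\max_i\sigma_i<\bar\sigma\}>1-\delta$, and use only initial matrices from this set. We shall see that $\bar\sigma$ is then never reached.

Let $\mathcal C$ be the set of roots in $(0,\bar\sigma]$. Grade the sequences $b(c)$, $c\in\mathcal C$, by Lemma 3. Lemma 1, Egorov's theorem, and inner regularity of $\nu$ give compact sets $\mathcal E_1,\mathcal E_2$ of invertible matrices, whose union $\mathcal E$ has measure above $1-\delta$, with these properties:

- From $\mathcal E_1$, each Gaussian trajectory has a scale above $\bar\sigma$ at some finite time. In the confining case, $\mathcal E_1$ is empty.
- From $\mathcal E_2$, the Gaussian scales never exceed $\bar\sigma$, the trajectories converge uniformly, and $\boldsymbol Q_\infty$ is regular.

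On $\mathcal E_1$, the assertion follows for any $\xi$ from compactness and Gronwall's inequality on finite time intervals. It remains to treat a nonempty $\mathcal E_2$.

By uniform convergence, $\boldsymbol Q_\infty(\mathcal E_2)$ is compact. Choose $d\in(0,\delta]$ such that its closed $d$-neighborhood $K$ in $\mathrm O(n)$ consists of regular matrices. Put

$$N_0=2n(|\mathcal C|+1)+1,\qquad \rho=\frac{d}{8N_0}.$$

Lemma 5, applied with all $\boldsymbol c\in\mathcal C^n$, yields $\xi$ and $\kappa$. These are now fixed.

*Step 2) [Motion of the scales]:* A multiple root may disappear under perturbation, so a scale can move to another root after a long delay. We show that this happens only a bounded number of times.

Choose $\underline\sigma>0$ with $h\le1/2$ on $(0,2\underline\sigma]$. For small $\eta>0$, remove the open $\eta$-neighborhoods of the points of $\mathcal C$ from $[\underline\sigma,\bar\sigma]$. At most $|\mathcal C|+1$ compact intervals remain. By (12), there is $\zeta_\eta>0$ such that, while $\|\boldsymbol Z\|+\epsilon\le\zeta_\eta$, the derivative $\dot\sigma_i$ has a fixed sign and is bounded away from zero on and near each of these intervals. Each scale therefore visits each interval at most once, for at most some time $T_\eta$. No scale can fall below $\underline\sigma$, and in the confining case none can rise to $\bar\sigma$.

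Cut the time axis at the beginnings and ends of these visits. As long as $\|\boldsymbol Z\|+\epsilon\le\zeta_\eta$ and the scales lie in $[\underline\sigma,\bar\sigma]$, we obtain at most $N_0$ pieces. Each is either a *transit*, of duration at most $T_\eta$, or a *rest*, during which $|\sigma_i-c_i|\le\eta$ for one vector $\boldsymbol c\in\mathcal C^n$.

*Step 3) [Decay of the correlations]:* From here on, we stop the path when a scale exceeds $\bar\sigma$. Apply Step 2 from a time $T$ onward, with a fixed $\eta_0$ such that $h\ge3/4$ within $\eta_0$ of $\mathcal C$. During a rest,

$$\frac{\sigma_j^2}{\sigma_i^2}h(\sigma_i)+\frac{\sigma_i^2}{\sigma_j^2}h(\sigma_j)\ge\frac32.$$

While $\|\boldsymbol Z\|+\epsilon$ is below a small constant, (10) and (13) thus give $\frac d{dt}\|\boldsymbol Z\|\le-\|\boldsymbol Z\|+C\epsilon$ during rests. During transits, they give $\frac d{dt}\|\boldsymbol Z\|\le C(\|\boldsymbol Z\|+\epsilon)$. The transits last at most $N_0T_{\eta_0}$ in total, so

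$$\|\boldsymbol Z(t)\|\le C_1\left(\|\boldsymbol Z(T)\|e^{-(t-T)}+\epsilon\right),\qquad t\ge T,\tag{18}$$

with $C_1$ independent of $T$ and $\epsilon$. If $\|\boldsymbol Z(T)\|+\epsilon$ is small enough, (18) itself prevents the smallness assumption from failing.

Put $T_1=T+\log(1/\epsilon)$. By (13) and (18), $\boldsymbol R$ moves by $O(\|\boldsymbol Z(T)\|+\epsilon\log(1/\epsilon))$ on $[T,T_1]$. Choose first $T$ large and then $\epsilon$ small. Uniform convergence on $\mathcal E_2$ and Gronwall's inequality on $[0,T]$ ensure that $\sigma_i(T)>\underline\sigma$, that (18) applies, and that

$$\sup_{t\ge T}\|\boldsymbol R^0(t)-\boldsymbol Q_\infty\|,\qquad \sup_{t\le T}\|\boldsymbol R(t)-\boldsymbol R^0(t)\|,\qquad \sup_{T\le t\le T_1}\|\boldsymbol R(t)-\boldsymbol R(T)\|$$

are each at most $d/8$. In the confining case, they also ensure that the scales stay below $\bar\sigma$ on $[0,T]$, and hence forever by Step 2.

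*Step 4) [Pinning of the rotation]:* After $T_1$, we have $\|\boldsymbol Z\|\le2C_1\epsilon$ and $\dot{\boldsymbol R}=O(\epsilon)$. Fix $\eta$ so small that the error in the second equation of (16) is at most $\kappa\epsilon$ for all small $\epsilon$. Apply Step 2 again, from $T_1$ onward, with this $\eta$.

During a transit, $\boldsymbol R$ moves by $O(\epsilon T_\eta)\le2\rho$. During a rest, Lemma 2 and Lemma 5, in the time variable $\epsilon t$, show that $\boldsymbol R$ moves by at most $\rho+O(\epsilon)\le2\rho$, provided that the associated $\boldsymbol Q$ starts in $K$. Induction over the pieces gives

$$\|\boldsymbol R(t)-\boldsymbol Q_\infty\|\le\frac{3d}8+2N_0\rho=\frac{5d}8,$$

and this bound ensures that $\boldsymbol Q$ does start each rest in $K$. Inequality (17) follows. The bounds also keep the path in a compact set of invertible matrices, so solutions exist for as long as claimed.

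For a finite list of nonlinearities, raise $k_0$ above the degrees of the polynomial ones. Grade the sequences of all the others together, and apply Lemma 5 once, with the union of the sets $K$ and the smallest $\rho$. □

### D. Consequences

*Corollary 1:* Let $g$ be confining, and let $\nu$ have a density. For every $\delta\in(0,1)$, there are sources (6) and $\delta'>0$ such that, with probability above $1-\delta$, the matrix $\boldsymbol R(t)$ never comes within $\delta'$ of a signed permutation. Thus the infimum over non-Gaussian sources of the probability of separation is zero.

*Proof:* The scaled permutation matrices form a closed invariant submanifold of the invertible matrices, which a Gaussian trajectory cannot enter in finite time. By Lemma 1, $\boldsymbol Q_\infty$ is almost surely not a signed permutation. The whole curve $\boldsymbol R^0$ therefore has positive distance from the signed permutations almost surely. Choose $\delta'\le\delta/2$ such that this distance exceeds $2\delta'$ with probability above $1-\delta/2$. Apply Theorem 1 with accuracy $\delta'$. □

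If $g$ is confining and $\nu$ is invariant under right multiplication by orthogonal matrices, then $\boldsymbol Q_\infty$ is Haar distributed. Theorem 1 then says that, up to $\delta$, the algorithm returns a uniformly random rotation of the sources.

The fluctuations of the online algorithm need not free it.

*Corollary 2:* Let $g$ be confining and not polynomial, and fix sources as in Theorem 1. Let the samples be independent of each other and of $\boldsymbol P_0\sim\nu$. There is $\mu_*>0$ such that, for all deterministic step sizes $\mu_t>0$ with $\sum\mu_t^2\le\mu_*$, the iterates of (1) satisfy

$$\|\boldsymbol R_t-\boldsymbol R^0(\mu_0+\cdots+\mu_{t-1})\|\le2\delta\quad\text{for all }t$$

with probability above $1-2\delta$.

*Proof:* We use the usual comparison of a stochastic approximation with its averaged equation [15]. All $\epsilon$-paths from $\mathcal E$ stay in a compact set $\mathcal K$ of invertible matrices. Let $\mathcal K'$ be a compact neighborhood of $\mathcal K$ among the invertible matrices. Write $\boldsymbol P_{t+1}=\boldsymbol P_t+\mu_t(\boldsymbol F(\boldsymbol P_t)+\boldsymbol\Delta_t)$, where $\boldsymbol F$ is the right side of (2).

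By (4), the martingale differences $\boldsymbol\Delta_t$ have bounded conditional second moments on $\mathcal K'$. Put $\boldsymbol S_t=\sum_{j<t}\mu_j\boldsymbol\Delta_j1\{\boldsymbol P_j\in\mathcal K'\}$. Doob's inequality gives $\sup_t\|\boldsymbol S_t\|\le\mu_*^{1/4}$, except with probability $O(\mu_*^{1/2})$.

On this event, interpolate $\boldsymbol P_t-\boldsymbol S_t$ linearly at the times $\mu_0+\cdots+\mu_{t-1}$. If $\boldsymbol P_0,\ldots,\boldsymbol P_t\in\mathcal K'$, the interpolant solves (2) through step $t+1$ with error $O(\mu_*^{1/4})$. For small $\mu_*$, it is an $\epsilon$-path. It therefore lies in $\mathcal K$, which gives $\boldsymbol P_{t+1}\in\mathcal K'$. By induction, (17) holds for the interpolant at all times, and the claim follows. □

For confining, nonpolynomial $g$, the kurtosis signs of the sources can also be prescribed. Adding $\pm\epsilon^3\gamma\,\mathrm{He}_4$ to each density (6) changes $\boldsymbol F$ by $O(\epsilon^3)$ on $\mathcal K'$, which can be chosen independently of $\epsilon$. The new solutions are thus $\epsilon$-paths, and (17) persists.

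## IV. Adaptive Nonlinearities

### A. Saturating Nonlinearities

The remedy proposed in [1] is the threshold function $g_\vartheta(u)=\operatorname{sign}(u)1\{|u|\ge\vartheta\}$, whose threshold can be adapted as in [16]. For a unit-variance symmetric density $p$, condition (3) becomes

$$p(\vartheta)-\int_\vartheta^\infty xp(x)\,dx>0.\tag{19}$$

We consider a larger class. Let $\mathcal G_\Theta$ consist of all odd nondecreasing functions that are constant on $(\Theta,\infty)$ and satisfy $E\{Ng(N)\}=1$. Up to gain, it contains every $g_\vartheta$ with $\vartheta\le\Theta$, as well as the cubic and tanh functions clipped at $\Theta$. It thus includes the shapes used for both sub- and super-Gaussian signals.

Almost everywhere, each $g\in\mathcal G_\Theta$ equals $\int g_\vartheta/(2\gamma(\vartheta))\,\pi(d\vartheta)$ for a probability measure $\pi$ on $[0,\Theta]$. Since $\int_\vartheta^\infty\mathrm{He}_k\gamma\,dx=\mathrm{He}_{k-1}(\vartheta)\gamma(\vartheta)$, we obtain

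$$b_k(1)=\int\mathrm{He}_{k-1}(\vartheta)\,\pi(d\vartheta),\qquad h(\sigma)=\sigma\int\frac{\gamma(\vartheta/\sigma)}{\gamma(\vartheta)}\,\pi(d\vartheta).\tag{20}$$

*Lemma 6:* The single type $\mathcal B_\Theta=\{b(1):g\in\mathcal G_\Theta\}$ is graded, with height $2+r$.

*Proof:* We use the duality argument familiar from approximate controllability of the heat equation [17]. For $0<\beta<1$, let $\mathcal T_\beta$ be the operator on $L^2(\gamma)$ with $\mathcal T_\beta\mathrm{He}_j=\beta^j\mathrm{He}_j$. It is self-adjoint and injective. By Mehler's formula, its range consists of real analytic functions.

As $v$ ranges over the polynomials, the pairs $(v|_{[-\Theta,\Theta]},\mathcal T_\beta v)$ are dense in $C[-\Theta,\Theta]\times L^2(\gamma)$. To see this, let a signed measure $\omega$ on $[-\Theta,\Theta]$ and a function $\phi\in L^2(\gamma)$ annihilate all these pairs. The measure $\omega+(\mathcal T_\beta\phi)\gamma\,dx$ has finite exponential moments and vanishing polynomial moments, so it is zero. Hence the analytic function $\mathcal T_\beta\phi$ vanishes outside $[-\Theta,\Theta]$. It follows that $\phi=0$ and $\omega=0$, and the Hahn–Banach theorem gives density.

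Approximate the pair $(2,0)$ and take the even part of the polynomial. Then delete its Hermite terms of degree below $k_0$, which are as small as we wish. For any $\eta'>0$, this gives an even polynomial $v=\sum_{j\ge k_0}v_j\mathrm{He}_j$ with $v\ge1$ on $[0,\Theta]$ and $\sum v_j^2j!\beta^{2j}\le\eta'^2$.

Given $0<r_0<r\le1$, take $\beta^2=r_0/r$ and $\xi_k=v_{k-1}r^{-k}$. By (20), $f_b(r)=\int v\,d\pi\ge1$. For $0\le r'\le r_0$, the Cauchy–Schwarz inequality gives

$$|f_b(r')|\le\eta'\sup_{0\le\vartheta\le\Theta}\Big(\sum_j\frac{\beta^{2j}\mathrm{He}_j(\vartheta)^2}{j!}\Big)^{1/2}.$$

The supremum is finite by Mehler's formula. This proves (S). □

### B. Failure of Adaptation

**Theorem 2:** Let $n\ge2$, $0<\Theta<\infty$, $k_0$, and $\delta\in(0,1)$ be given. There are a coefficient sequence $\xi$ and a set $K\subset\mathrm O(n)$ of Haar probability above $1-\delta$ such that, for all sufficiently small $\epsilon>0$, the sources (6) have both of the following properties.

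1. Every source satisfies the stability condition (19) for every $\vartheta\in[0,\Theta]$.
2. Let output $i$ use the nonlinearity $G_i(t)g_{i,t}$ at time $t$, where $g_{i,t}\in\mathcal G_\Theta$ and the gains $|G_i(t)-1|\le\sqrt\epsilon$ are chosen in any way. Then every locally absolutely continuous solution of (2) with $\boldsymbol P(0)\in K$ satisfies $\|\boldsymbol P(t)-\boldsymbol P(0)\|\le\delta$ for all $t\ge0$.

The condition $\boldsymbol P(0)\in\mathrm O(n)$ describes an orthogonal start on prewhitened data. The adaptation may even use knowledge of $\boldsymbol A$ and of the source densities. The gain tolerance includes the scaling rule of [1], because $E\{s_ag(s_a)\}=1+O(\epsilon)$ uniformly on $\mathcal G_\Theta$.

*Proof:* Choose a compact set $K$ of regular matrices with measure above $1-\delta$. Apply Lemma 5 to the type $\mathcal B_\Theta$, with $\boldsymbol c=(1,\ldots,1)$ and $\rho=\delta/2$. In Lemma 4, also require $f_b(1)<0$ on $\mathcal B_\Theta$. The left side of (19) is

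$$-\int_\vartheta^\infty(p_a'+xp_a)\,dx=-\epsilon_a\gamma(\vartheta)f_b(1),\qquad b_k=\mathrm{He}_{k-1}(\vartheta),$$

which proves the first property.

The functions in $\mathcal G_\Theta$ are uniformly bounded. Hence (10)–(13) hold with uniform constants, with $h$ and $\tilde\alpha$ in row $i$ computed from $G_i(t)g_{i,t}$. As long as $|\sigma_i-1|\le3\sqrt\epsilon$ and $\|\boldsymbol Z\|\le\sqrt\epsilon$, they give $\frac d{dt}\|\boldsymbol Z\|\le-\|\boldsymbol Z\|+C\epsilon$. Since $\boldsymbol Z(0)=0$, we have $\|\boldsymbol Z\|\le C\epsilon$.

By (20), every $g\in\mathcal G_\Theta$ has $h(\sigma)\ge\sigma$ for $\sigma\ge1$ and $h(\sigma)\le\sigma$ for $\sigma\le1$. Equation (12) therefore keeps $|\sigma_i-1|\le2\sqrt\epsilon$. Both bounds improve on those assumed, so they hold for all time.

The calculation in Lemma 2 never differentiates the nonlinearity with respect to time, and the gains change $\boldsymbol M$ by only $O(\epsilon^{3/2})$. It thus gives

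$$\dot{\boldsymbol Q}=\epsilon\boldsymbol V_t(\boldsymbol Q)+O(\epsilon^{3/2}),\qquad\boldsymbol Q(0)=\boldsymbol P(0),\qquad \boldsymbol P=\boldsymbol Q+O(\sqrt\epsilon).$$

Lemma 5, in the time variable $\epsilon t$, proves the second property. □

## V. Conclusions

For every confining nonlinearity with finite mean square on Gaussian inputs, and every initialization with a density, the worst-case probability of separation by the averaged natural gradient algorithm is zero. On suitable identifiable sources, the algorithm stays near the result of mere decorrelation. Other nonlinearities with finite mean square fail in the same way within any preset power range. For prewhitened data and normalized gains, adapting a bounded threshold does not remove the obstruction, even when all admissible thresholds pass the local stability test.

The construction gives no useful lower bound on the distance of the sources from the Gaussian distribution. Theorem 2 does not cover unbounded thresholds or switching between nonsaturating nonlinearities.

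## Appendix A: Proof of Lemma 4

*Proof:* Start with $\xi=0$ and treat the bands in the order $q=1,2,\ldots$. At stage $q$, put $L_q=\Gamma\Lambda_{q-1}$. Choose a finite list of triples $(\mathcal B,r,\pm)$, with $r$ interior to $I_{\mathcal B,q}$ and with distinct heights. Choose them so that the middle third of every subinterval of $I_{\mathcal B,q}$ of length $1/L_q$ contains listed points of type $\mathcal B$ with both signs. To obtain $f_b(1)<0$ for a chosen type, also list $(\mathcal B,1,-)$ at the stage with $(q-1)w<H_{\mathcal B}(1)\le qw$, keeping the heights distinct.

Process the list in order of increasing height. Suppose that $(\mathcal B,r,\pm)$ is the $j$th triple processed overall. Let $s$ be the maximum of $(q-1)w$ and all heights processed earlier. By (S), we can add a coefficient sequence to $\xi$ so that $\pm f_b(r)\ge L_q+3$ for all $b\in\mathcal B$, while every $f_{b'}$ changes by at most $2^{-j}$ at heights up to $s$.

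At the end of the stage, each listed inequality still holds with $L_q+2$. The current polynomials $f_b$ are uniformly bounded and equicontinuous on $[0,1]$. Choose $\Lambda_q\ge3L_q$ so large that $|f_b|\le\Lambda_q-1$ on $[0,1]$, and that each listed inequality holds with $L_q+1$ within distance $1/(2\Lambda_q)$ of its point. All later changes at heights up to $qw$ total at most one. Both assertions therefore survive.

Only finitely many bands are nonempty. As a last step, add a positive coefficient whose index exceeds all previous ones, and which is small enough to respect the next bound $2^{-j}$ on all of $[0,1]$. □

## Appendix B: Proof of Lemma 5

*Proof:* Choose $w>0$ such that, on $K$, the moduli of the active entries lie in $[w,1-w]$ and their heights differ by at least $4w$, for every assignment of types. Fix $\boldsymbol Q_0\in K$, a vector $\boldsymbol c$, and an assignment. List the active functions $|Q_{ia}|$ as $y_1,y_2,\ldots$ in order of decreasing height at $\boldsymbol Q_0$. Put $y_l^0=y_l(\boldsymbol Q_0)$. By (15),

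$$\boldsymbol V_t=-\sum_lf_{l,t}(y_l)\nabla y_l,$$

where $f_{l,t}$ is the polynomial (7) of the corresponding row. We construct a small box around $\boldsymbol Q_0$ on whose faces this field points inward.

*Step 1) [Coordinates]:* By regularity, the rank of $dy_1,\ldots,dy_j$ is constant near $\boldsymbol Q_0$ for each $j$. Let $J=\{j_1<j_2<\cdots\}$ be the indices at which it increases. The differentials of the active entries span the cotangent space, so $|J|=\dim\mathrm O(n)$.

For $j\in J$, let $X_j$ be the component of $\nabla y_j$ orthogonal to $\nabla y_1,\ldots,\nabla y_{j-1}$. Put $Y_j=X_j/\langle X_j,X_j\rangle$. The flow $\Phi_j$ of $Y_j$ preserves $y_1,\ldots,y_{j-1}$ and increases $y_j$ at unit speed. The map

$$\chi(z)=\left(\Phi_{j_1}^{z_{j_1}}\circ\Phi_{j_2}^{z_{j_2}}\circ\cdots\right)(\boldsymbol Q_0)$$

defines coordinates near $\boldsymbol Q_0$. Set $z_l=0$ for $l\notin J$, and write $|z_{<l}|=\max_{j<l}|z_j|$, with $|z_{<1}|=0$.

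At a point with $z_{<l}=0$, we have $y_l=y_l^0+z_l$, and $\partial\chi/\partial z_j=Y_j$ for all $j\in J$ with $j\le l$. The gradient $\nabla y_l$ lies in the span of these $Y_j$. Hence $e_{jl}=dz_j(\nabla y_l)$ vanishes at such a point for $j>l$, while $e_{ll}=\langle X_l,X_l\rangle>0$ if $l\in J$. On a small cube $\max|z_j|\le z_*$, smoothness therefore gives

$$|y_l-y_l^0-z_l|\le C|z_{<l}|,\qquad e_{jj}\ge\frac1C,\qquad |e_{jl}|\le C,\qquad |e_{jl}|\le C|z_{<l}|\ \ (j>l).\tag{21}$$

We may also assume that $C\ge1$, $\|dz_j\|\le C$, and $\|\chi(z)-\boldsymbol Q_0\|\le C\max|z_j|$.

The ordering and the set $J$ are locally constant in $\boldsymbol Q_0$, and $\chi$ depends smoothly on $\boldsymbol Q_0$. By compactness, $z_*$ and $C$ can be chosen uniformly over $K$ and over the finitely many choices of $\boldsymbol c$ and types. They do not depend on $\xi$. Choose

$$\Gamma>\max\left\{4C,\ C(n^2C+1),\ \frac{2+2C}w,\ \frac2{z_*},\ \frac{2C}\rho\right\}$$

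and take $\xi$ from Lemma 4.

*Step 2) [The box]:* Let $y_l^0$ lie in band $q_l$. Heights are at least $2$ and $w\le1/2$, so $q_l\ge4$. The separation of the heights gives $q_l\ge q_{l+1}+3$. Put $D_l=\Lambda_{q_l-2}$ and $U_l=\Lambda_{q_l+1}$. Then

$$U_1\ge D_1\ge U_2\ge D_2\ge\cdots\ge1.$$

The interval $|r-y_l^0|\le w$ is covered by bands $q_l-1$, $q_l$, and $q_l+1$. On it, $|f_{l,t}|\le U_l$.

For $j\in J$, the interval $[y_j^0,\,y_j^0+2/(\Gamma D_j)]$ is covered by two of these bands. One of them contains a subinterval of length $1/(\Gamma D_j)$. By Lemma 4, this subinterval contains an interval of length at least $1/U_j$ on which $f_{j,t}\ge\Gamma D_j$ for all $t$. Denote its midpoint by $y_j^0+z_j^+$. To the left of $y_j^0$, we find in the same way an interval with midpoint $y_j^0+z_j^-$ on which $f_{j,t}\le-\Gamma D_j$.

Consider the box $z_j^-\le z_j\le z_j^+$, $j\in J$. It contains $\boldsymbol Q_0$ in its interior and lies within $\rho$ of it. In the box,

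$$|z_j|\le\frac2{\Gamma D_j},\qquad |z_{<l}|\le\frac2{\Gamma U_l}.\tag{22}$$

By (21), it follows that $|y_l-y_l^0|\le w$ and $|y_j-y_j^0-z_j|\le2C/(\Gamma U_j)<1/(2U_j)$.

*Step 3) [The faces]:* At points of the box on or sufficiently near the face $z_j=z_j^+$, the last inequality gives $f_{j,t}(y_j)\ge\Gamma D_j$. Using (21) and (22), we obtain

$$dz_j(\boldsymbol V_t)\le-\frac{\Gamma D_j}C+\sum_{l<j}U_l\frac{2C}{\Gamma U_l}+\sum_{l>j}CU_l\le-\Big(\frac\Gamma C-n^2C\Big)D_j\le-1.$$

Likewise, $dz_j(\boldsymbol V_t)\ge1$ on and near the face $z_j=z_j^-$. With $\kappa=1/(2C)$, the permitted error changes $\dot z_j$ by at most $1/2$. A path that starts at $\boldsymbol Q_0$ can therefore never reach a face. □
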